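# THE ORACLE COMPLEXITY OF STABLE ε-APPROXIMATE SOLUTIONS IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider deterministic methods that minimize a 1-Lipschitz convex function over the unit ball of an $n$-dimensional normed space by calling a local oracle. If all query points and the output depend continuously on the data, the number of calls needed for accuracy $\varepsilon$ is $2^{\Theta(n)}\log(1/\varepsilon)$, up to absolute factors, for every norm and every $\varepsilon$ below an absolute constant. An exponential lower bound persists when only the output is continuous, provided that nonconvex perturbations of the data are admitted.

## 1. INTRODUCTION

Our purpose is to find out what it costs to compute an approximate solution of a convex problem in a stable way. Attouch and Wets [3, Theorem 3.2] proved that, under a boundedness assumption,

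$$\operatorname{haus}(\varepsilon\text{-argmin}\,F,\ \varepsilon\text{-argmin}\,G)\le C_\varepsilon\, d_\rho(F,G), \tag{1.1}$$

where $d_\rho$ is their epigraphical distance. In finite dimensions, the Steiner point [17] of $\varepsilon\text{-argmin}\,F$ is therefore an $\varepsilon$-solution that is Lipschitzian in $F$. Since the motivation of [3] is numerical, one would like to improve (1.1) to a statement about efficient algorithms. We determine how far this can be done.

Let $X$ be a real normed space of dimension $n$, with closed unit ball $B$ and dual unit ball $B^*$. The data range over

$$\mathcal L=\{F:X\to\mathbf R;\ F\text{ convex, 1-Lipschitz, }F(0)=0\}.$$

An *$\varepsilon$-solution* is a point $x\in B$ with $F(x)\le\min_BF+\varepsilon$. On $\mathcal L$ one has $d_\rho(F,G)\le\sup_{\rho B}|F-G|\le 2d_\rho(F,G)$. The epigraphical distances thus induce uniform convergence on bounded sets, for which the convex set $\mathcal L$ is compact and metrizable.

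Without any stability requirement, $O(n\log(1/\varepsilon))$ evaluations of $F$ and of a subgradient produce an $\varepsilon$-solution. For the Euclidean norm, $O(\varepsilon^{-2})$ evaluations suffice as well [13]. We impose stability in two forms.

(a) *All query points and the output are continuous functions of $F\in\mathcal L$.* The method may be adaptive and may use any local information about $F$. Let $N(X,\varepsilon)$ be the least number of points, output included, that such a deterministic method needs. We prove that there are absolute constants $c,C,\varepsilon_0>0$ with

$$c\,(4/3)^{n/4}\log\frac1\varepsilon\ \le\ N(X,\varepsilon)\ \le\ C^n\log\frac1\varepsilon\qquad(0<\varepsilon\le\varepsilon_0). \tag{1.2}$$

The upper bound is attained with Lipschitzian iterates. For the Euclidean norm we also obtain

$$N(X,\varepsilon)\ge\frac12\Big(\frac2{1+\varepsilon}\Big)^{n/2}\qquad(0<\varepsilon<1). \tag{1.3}$$

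The origin is always a 1-solution, so any fixed improvement on this trivial answer has exponential cost.

(b) *Only the output is continuous, but with respect to all continuous data on $B$, convex or not.* The deterministic algorithm may now branch at will, and it has to be accurate only on $\mathcal L$. The cost is still exponential in $n$. This remains true if the output is allowed jumps of a small fixed size.

An elementary example, due to Khan and Yuan [9], shows the difficulty. In Euclidean $\mathbf R^3$ take

$$F(x)=\frac1{\sqrt3}\max\{x_1+x_2-x_3,\ x_1-x_2+x_3,\ -x_1+x_2+x_3\}.$$

Lowering two of the three pieces by an arbitrarily small amount selects the third as the gradient at the origin. A subgradient step is therefore discontinuous in the data. Central differences with a fixed step $h$ are continuous in the data. But $F(\pm he_i)=h/\sqrt3$, so they all vanish at the origin, although $\min_BF\le-1/3$.

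A method can try to escape by moving its trial points in response to the values it sees. We show that, if it does so continuously, a fixed point theorem supplies a convex function with a large subdifferential at *every point that the method visits on that same function*. Unless the points are exponentially many, these subdifferentials conceal a common direction of descent.

The closest lower bounds known to us concern restricted classes of methods. Bassily, Feldman, Guzmán and Talwar [5] quantify the instability of subgradient descent. Ahn et al. [1] consider methods whose steps are linear combinations of inexact subgradients. They show that two runs of $N$ steps can end at a distance of order $1/(\varepsilon\sqrt N)$, however small the errors. These polynomial tradeoffs measure the size of a jump, which (1.2) does not. In contrast, (1.2) covers every local oracle and every update rule.

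With function values alone and no continuity requirement, the deterministic complexity is polynomial (Protasov [15]); Kerger [8] gives a nearly quadratic lower bound. Kornowski [11] proves an exponential deterministic lower bound for stationary points of *nonconvex* functions. The idea that topology can force an algorithm to branch goes back to Smale [18]. Other borrowed ideas are credited where they are used.

Section 2 treats the model case of the Euclidean ball at a fixed accuracy. Section 3 proves both halves of (1.2). Section 4 deals with (b).

## 2. THE EUCLIDEAN BALL: STABLE METHODS AT A FIXED ACCURACY

**DEFINITION 2.1** *A method of length $N$ is a sequence of maps $x_1,\dots,x_N:\mathcal L\to X$, called its iterates, such that for all $j$ and all $F,G\in\mathcal L$,*

$$G=F\text{ in a neighborhood of }\{x_1(F),\dots,x_{j-1}(F)\}\ \Longrightarrow\ x_j(G)=x_j(F). \tag{2.1}$$

*In particular $x_1$ is constant. The method is stable if every $x_j$ is continuous. It has accuracy $\varepsilon$ if $x_N(F)$ is an $\varepsilon$-solution for every $F\in\mathcal L$.*

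Thus $N(X,\varepsilon)$ is the least length of a stable method of accuracy $\varepsilon$. Condition (2.1) allows the oracle to reveal the whole germ of $F$ at a query point, including the full subdifferential. Queries may lie outside $B$.

**THEOREM 2.2** *Let $X$ be Euclidean, $0<a<1$, and $4N^2<T:=(2/(1+a))^n$. For every stable method of length $N$ there is a piecewise affine $G\in\mathcal L$ such that*

$$\min_BG<-a,\qquad G(x_j(G))\ge0\quad(j=1,\dots,N). \tag{2.2}$$

*In particular, (1.3) holds.*

**PROOF** The Euclidean structure enters only through the following property, which is established in Lemma 2.5.

> **Property $\mathrm P(a,T)$.** There is a symmetric Borel probability measure $\nu$ on $B^*$ such that, whenever closed sets $P_0,\dots,P_k\subset B^*$ satisfy $\sum_i1/\nu(P_i)<T$, one can find $v\in B$ and $p_i\in P_i$ with $\langle p_i,v\rangle>a$ for all $i$.

For a compact set $E\subset X$ containing $0$, and for $x\in E$, put

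$$\partial_EF(x)=\{p\in B^*;\ F(y)\ge F(x)+\langle p,y-x\rangle\ \ \forall y\in E\}.$$

This set is closed and convex. Here we take $E=\{0\}\cup\bigcup_jx_j(\mathcal L)$, which is compact by stability.

Since $2+2N^2\le 4N^2<T$, we can choose $w\in\,]1/2,1[$ with $1/w+N^2/(1-w)<T$. The probability measure

$$\mu_F=w\,\delta_0+\frac{1-w}N\sum_{j=1}^N\delta_{x_j(F)}$$

depends continuously on $F$. By Lemma 2.4 below there is $F\in\mathcal L$ such that, with $y_0=0$ and $y_j=x_j(F)$,

$$\nu(\partial_EF(y_0))\ge w,\qquad\nu(\partial_EF(y_j))\ge\frac{1-w}N\quad(1\le j\le N). \tag{2.3}$$

As $\nu$ is symmetric and $w>1/2$, the convex set $\partial_EF(0)$ contains two opposite points, and hence $0$. Therefore $F\ge0$ on $E$.

By (2.3) and $\mathrm P(a,T)$, there are $v\in B$ and $p_j\in\partial_EF(y_j)$ with $\langle p_j,v\rangle>a$ for $0\le j\le N$. Define

$$G(x)=\max_j\ \{F(y_j)+\langle p_j,x-y_j\rangle\}. \tag{2.4}$$

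This function is convex and 1-Lipschitz. It satisfies $G\le F$ on $E$, with equality at every $y_j$. In particular $G(0)=0$, so $G\in\mathcal L$. Each affine piece is at most $0$ at the origin, and therefore less than $-a$ at $-v$. Thus $G(-v)<-a$.

Finally, Lemma 2.3 gives $x_j(G)=y_j$ for $1\le j\le N$, whence $G(x_j(G))=F(y_j)\ge0$. □

The next two lemmas hold for any norm. The first says that a stable method can make no use of derivatives, even if the oracle supplies them.

**LEMMA 2.3** *Let $x_1,\dots,x_N$ be a stable method. If $F,G\in\mathcal L$ take the same values at $x_1(F),\dots,x_N(F)$, then $x_j(G)=x_j(F)$ for all $j$.*

**PROOF** Assume that $x_i(G)=x_i(F)$ for $i<j$. For $t>0$, the function $\max\{F,G-t\}$ belongs to $\mathcal L$ and coincides with $F$ near these points. By (2.1),

$$x_j(\max\{F,G-t\})=x_j(F).$$

Letting $t\to0$ gives $x_j(\max\{F,G\})=x_j(F)$. The same argument with $\max\{F-t,G\}$ gives $x_j(\max\{F,G\})=x_j(G)$. □

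For a *given* discrete measure, the existence of a convex function whose subdifferentials carry prescribed masses is classical in optimal transport, see [4]. We need the measure to depend on the function itself. Write $\mathcal P(E)$ for the Borel probability measures on $E$, with the weak topology.

**LEMMA 2.4** *Let $E\subset X$ be compact with $0\in E$, and let $\nu$ be a Borel probability measure on $B^*$. Let $F\mapsto M(F)\subset\mathcal P(E)$ be a multivalued map on $\mathcal L$ with nonempty convex values and closed graph. Then there are $F\in\mathcal L$ and $\mu\in M(F)$ such that*

$$\nu(\partial_EF(x))\ge\mu(\{x\})\qquad\forall x\in E.$$

**PROOF** Put $F^\#(p)=\max_{y\in E}\{\langle p,y\rangle-F(y)\}$ and consider the Kantorovich functional

$$\Phi(F,\mu)=\int F\,d\mu+\int F^\#\,d\nu .$$

It is jointly continuous and convex in $F$. It is unchanged when a constant is added to $F$. The map $\mu\mapsto A(\mu)=\operatorname{argmin}_{\mathcal L}\Phi(\cdot,\mu)$ has nonempty convex values and closed graph.

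The Kakutani–Fan–Glicksberg theorem [7] states that a multivalued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point, provided it has nonempty convex values and closed graph. Applied to $(F,\mu)\mapsto A(\mu)\times M(F)$, it yields $F\in A(\mu)$ and $\mu\in M(F)$.

Fix $x\in E$. The function $g(p)=F^\#(p)+F(x)-\langle p,x\rangle$ is nonnegative on $B^*$ and vanishes exactly on $\partial_EF(x)$. For $t>0$ set

$$\psi_t=F^\#+(t-g)^+,\qquad F_t(y)=\max_{p\in B^*}\{\langle p,y\rangle-\psi_t(p)\}.$$

Then $F_t-F_t(0)\in\mathcal L$, and $F_t^\#\le\psi_t$ on $B^*$. From $\psi_t\ge F^\#$ we get $F_t\le F$ on $E$. From $\psi_t(p)\ge\langle p,x\rangle-F(x)+t$ we get $F_t(x)\le F(x)-t$. By the minimality of $F$,

$$0\le\Phi(F_t,\mu)-\Phi(F,\mu)\le-t\,\mu(\{x\})+\int(t-g)^+\,d\nu .$$

Divide by $t$ and let $t\to0$. Dominated convergence gives $\mu(\{x\})\le\nu(\{g=0\})$. □

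The volume argument in the next proof is that of Arias-de-Reyna, Ball and Villa [2]. A spherical version of the same count underlies the $2^{n/2}$ lower bound of Roldán-Pensado and Soberón [16] for partitions of Yao–Yao type.

**LEMMA 2.5** *For $0<a<1$, Euclidean $n$-space has property $\mathrm P(a,T)$ with $T=(2/(1+a))^n$, where $\nu$ is normalized volume on $B$.*

**PROOF** Let $W_i=\{v\in B;\ \langle p,v\rangle\le a\ \ \forall p\in P_i\}$. For $p\in P_i$ and $v\in W_i$ we have $\|(p+v)/2\|^2\le(1+a)/2$. The Brunn–Minkowski inequality gives

$$\nu(P_i)\,\nu(W_i)\le\nu\big(\tfrac12(P_i+W_i)\big)^2\le\Big(\frac{1+a}2\Big)^n=\frac1T .$$

Hence $\sum_i\nu(W_i)<1$, and some $v\in B$ lies in none of the $W_i$. □

**REMARK 2.6** The conditioning term of [3] does not remove the obstruction. A stable method for the strongly convex data $F+\frac\lambda2\|\cdot\|^2$, $F\in\mathcal L$, is a stable method for $F$. With $G$ as in Theorem 2.2, the function $G+\frac\lambda2\|\cdot\|^2$ is nonnegative at all the iterates. Its minimum on $B$ is below $-a+\lambda/2$, which is negative for $\lambda<2a$.

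## 3. COMPLEXITY OF STABLE METHODS IN A NORMED SPACE

We turn to arbitrary norms and small $\varepsilon$. The exponential cost has to be paid anew each time the error is reduced by a suitable constant factor. The nesting of rescaled problems used below is in the tradition of [13].

**THEOREM 3.1** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $X$ be a normed space of dimension $n\ge1$, and let $0<\varepsilon\le\varepsilon_0$. If a stable method of length $N$ satisfies*

$$\min_jF(x_j(F))\le\min_BF+\varepsilon\qquad\forall F\in\mathcal L, \tag{3.1}$$

*then $N\ge c\,(4/3)^{n/4}\log(1/\varepsilon)$.*

**PROOF** By Lemma 3.2 below, $X$ has property $\mathrm P(a,T)$ with $T=(4/3)^{n/2}$ and an absolute constant $a=a_0\le1/2$. Let $N_0$ be the largest positive integer with $4N_0^2<T$, or $N_0=1$ if there is none. In either case $N_0\ge\sqrt T/4$.

For every stable method of length $N_0$, some $G\in\mathcal L$ satisfies (2.2). If $4N_0^2<T$, this follows from the proof of Theorem 2.2. If $N_0=1$, take a linear form of norm one that is nonnegative at $x_1$.

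Put $b=a/4$, $r=b/4$ and $\gamma=br/2$. We prove the following by induction on $k\ge1$: for every stable method of length $kN_0$ there is $F\in\mathcal L$ with

$$F(x_j(F))>\min_BF+\gamma^k\qquad\text{for all }j. \tag{3.2}$$

The case $k=1$ holds because $\gamma<a$. Let $k\ge2$.

*The first $N_0$ iterates.* The maps $H\mapsto x_j((1-b)H+b\|\cdot\|)$, $j\le N_0$, form a stable method. Let $H_0$ satisfy (2.2) for this method, and put $G=(1-b)H_0+b\|\cdot\|$. Writing $y_j=x_j(G)$, we obtain

$$G(y_j)\ge b\|y_j\|\quad(j\le N_0),\qquad\min_BG\le-(1-b)a+b\le-2b .$$

Since $G$ is convex and $G(0)=0$, there is $u$ with $\|u\|\le1/2$ and $G(u)\le-b$.

*Insertion of a smaller problem.* For $H\in\mathcal L$ define

$$\widetilde H(x)=-\frac b2+\gamma H\Big(\frac{x-u}r\Big),\qquad VH=\max\{G,\widetilde H\}.$$

The function $\widetilde H$ is convex and $b/2$-Lipschitz, and

$$\widetilde H(x)\le-\frac b2+\frac b2\|x-u\|\le-\frac b4+\frac b2\|x\|<b\|x\| .$$

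Hence $VH=G$ near $0,y_1,\dots,y_{N_0}$. It follows that $VH\in\mathcal L$ and that $x_j(VH)=y_j$ for $j\le N_0$, whatever $H$ is.

On the ball $u+rB\subset B$ we have $G\le-b+r=-3b/4\le\widetilde H$. Therefore

$$\min_BVH\le-\frac b2+\gamma\min_BH\le-\frac b2 . \tag{3.3}$$

*The remaining iterates.* The maps

$$z_i(H)=\frac{x_{N_0+i}(VH)-u}r,\qquad1\le i\le(k-1)N_0,$$

are continuous. If $H'=H$ near $z_1(H),\dots,z_{i-1}(H)$, then $VH'=VH$ near all of $x_1(VH),\dots,x_{N_0+i-1}(VH)$, so $z_i(H')=z_i(H)$. Thus the $z_i$ form a stable method.

By induction there is $H$ with $H(z_i(H))>\min_BH+\gamma^{k-1}$ for all $i$. Take $F=VH$. By (3.3),

$$F(x_{N_0+i}(F))\ge-\frac b2+\gamma H(z_i(H))>\min_BF+\gamma^k .$$

For $j\le N_0$ we have $F(x_j(F))\ge0\ge\min_BF+b/2>\min_BF+\gamma^k$. This proves (3.2).

Set $\varepsilon_0=\gamma$ and $k=\lfloor\log(1/\varepsilon)/\log(1/\gamma)\rfloor\ge1$, so that $\gamma^k\ge\varepsilon$. A method can be lengthened by repeating its last iterate. Hence (3.1) and (3.2) force

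$$N>kN_0\ge\frac{(4/3)^{n/4}\log(1/\varepsilon)}{8\log(1/\gamma)} .\qquad\square$$

**LEMMA 3.2** *There is an absolute constant $a_0\in\,]0,1/2]$ such that every normed space of dimension $n\ge1$ has property $\mathrm P(a_0,(4/3)^{n/2})$.*

**PROOF** We use Milman's quotient of subspace theorem [12]. It provides an absolute constant $\kappa\ge1$, subspaces $Z\subset Y\subset X$ with $m=\dim Y/Z\ge n/2$, and an inner product $(\cdot,\cdot)$ on $Y/Z$ whose norm satisfies $\|\xi\|\le|\xi|\le\kappa\|\xi\|$. Here $\|\xi\|$ is the quotient norm.

Let $\pi:Y\to Y/Z$ be the quotient map and $U$ the unit ball of $|\cdot|$. For $q\in U$, the form $y\mapsto(q,\pi y)/\kappa$ has norm at most one on $Y$. Its extensions that belong to $B^*$ form a nonempty compact convex set, whose graph in $q$ is closed. Let $e(q)$ be the element of this set of least norm, for a fixed Euclidean norm on $X^*$. The map $e$ is Borel and odd. Let $\nu$ be the image under $e$ of normalized volume on $U$.

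Suppose that $\sum_i1/\nu(P_i)<(4/3)^{n/2}\le(4/3)^m$. Apply Lemma 2.5 in $Y/Z$, with $a=1/2$, to the closures of the sets $e^{-1}(P_i)$. Since the resulting inequalities are strict, we obtain $\xi\in U$ and $q_i\in e^{-1}(P_i)$ with $(q_i,\xi)>1/2$. As $\|\xi\|\le1$, we can write $\xi=\pi v$ with $v\in B\cap Y$. Then $\langle e(q_i),v\rangle>1/(2\kappa)=:a_0$ for all $i$. □

**COROLLARY 3.3** *Let $0<\varepsilon\le\varepsilon_0$. Suppose that $R$ stable methods of length $N$ are given and that, for each $F\in\mathcal L$, some iterate of one of them is an $\varepsilon$-solution. Then*

$$RN\ge c\,(4/3)^{n/4}\log(1/\varepsilon).$$

**PROOF** Running the methods one after another gives a stable method of length $RN$ that satisfies (3.1). □

Consider a randomized method of polynomial length that is stable for each value of its random seed and succeeds on every $F$ with positive probability. By the corollary, its seed must have $\Omega(n)$ bits. Unrestricted randomness does remove the obstruction. For the Euclidean norm, the random difference method of [14] is stable once its directions are fixed, and it meets an $\varepsilon$-solution within $O(n^2/\varepsilon^2)$ steps with probability at least $1/2$.

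**REMARK 3.4** a) Theorem 3.1 also applies, with $N+1$ in place of $N$, to methods defined only on the $C^\infty$ members of $\mathcal L$, if their iterates are *uniformly* continuous. Indeed, such iterates extend continuously to $\mathcal L$, and (3.1) is preserved. Add the origin as a first query. To check (2.1), suppose that $G=F$ near $0,x_1(F),\dots,x_{j-1}(F)$. For small $\delta$, the mollifications $F_\delta,G_\delta$, normalized at $0$, agree on a fixed neighborhood of these points. Since $x_i(F_\delta)\to x_i(F)$, we get $x_j(F_\delta)=x_j(G_\delta)$ for small $\delta$, and we pass to the limit.

b) In an infinite-dimensional normed space, no method of finite length has accuracy $\varepsilon_0$ if its iterates are continuous for uniform convergence on bounded sets. Otherwise, for any quotient map $\pi$ of finite rank, $F\mapsto\pi x_j(F\circ\pi)$ would be a stable method of the same length and accuracy on the quotient. This contradicts Theorem 3.1 when the rank is large.

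We now show that Theorem 3.1 is sharp up to the base of the exponential. Evaluation on a fixed $\varepsilon$-net would take at least $\varepsilon^{-n}$ points. We do better by following the sets of approximate solutions as they shrink, with (1.1) providing the continuity of each step.

**THEOREM 3.5** *There is an absolute constant $C$ such that, for every normed space of dimension $n\ge1$ and every $0<\varepsilon\le1/2$, there is a stable method of accuracy $\varepsilon$ and length at most $C^n\log(1/\varepsilon)$. It can be taken of the form*

$$x_j=\varphi_j\big(F(x_1),\dots,F(x_{j-1})\big), \tag{3.4}$$

*with Lipschitz maps $\varphi_j:[-1,1]^{j-1}\to B$. Its iterates are then Lipschitzian for $d_1$, with constants depending on $X$ and $\varepsilon$.*

**PROOF** Identify $X$ with $\mathbf R^n$. A *body* is a compact convex set with nonempty interior, and bodies carry the Hausdorff metric. For $t>0$, let $L(t)$ be the body of $t$-solutions of $F$. Then $L(2)=B$. If $x^*$ minimizes $F$ on $B$, convexity gives $\frac12(x^*+L(2t))\subset L(t)$, so

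$$\operatorname{vol}L(2t)\le2^n\operatorname{vol}L(t). \tag{3.5}$$

Put $t_k=2^{1-k}$. Starting from $K_0=B$, we construct bodies $K_k$ that depend continuously on $F$, are determined by the values already obtained, and satisfy

$$L(t_k)\subset K_k\subset B,\qquad\operatorname{vol}K_k\le12^n\operatorname{vol}L(t_k). \tag{3.6}$$

Given $K_k$, write $t=t_{k+1}$ and $L=L(t)$. Evaluate $F$ at the points $z_i=z_i(K_k)$, $i=1,\dots,M$, given by Lemma 3.6 below with $\alpha=96^{-n}$. Here $M\le1920^{4n}$.

By (3.5) and (3.6), $\operatorname{vol}L\ge24^{-n}\operatorname{vol}K_k$. For every $y\in L$, the body $\frac34y+\frac14L\subset L$ therefore has volume at least $\alpha\operatorname{vol}K_k$, and so contains some $z_i$.

Let $\Delta$ be the unit simplex of $\mathbf R^M$, and define

$$\Lambda=\Big\{\lambda\in\Delta;\ \sum_i\lambda_iF(z_i)\le\min_iF(z_i)+t\Big\},\qquad Q=\Big\{\sum_i\lambda_iz_i;\ \lambda\in\Lambda\Big\}.$$

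The set $\Lambda$ is the $t$-argmin of a linear program, so it depends continuously on the coefficients by (1.1). Explicitly, suppose each coefficient changes by at most $\delta$. A point of $\Lambda$ is then $(t+2\delta)$-optimal for the new coefficients, and moving it a fraction $2\delta/(t+2\delta)$ of the way to a new minimizer makes it $t$-optimal. Hence $Q$ depends continuously on $F$.

Some $z_i$ lies in $L$, so convexity gives $Q\subset L(2t)$. Moreover, $Q$ contains every $z_i$ that lies in $L$.

Let $p$ be a nonzero linear form, and let $\omega_L,\omega_Q$ be its oscillations on $L,Q$. Taking for $y$ a maximizer and then a minimizer of $p$ on $L$, we find

$$\max_Qp\ge\max_Lp-\tfrac14\omega_L,\qquad\min_Qp\le\min_Lp+\tfrac14\omega_L .$$

Thus $\omega_Q\ge\omega_L/2>0$, and $\max_Lp\le\max_Qp+\omega_Q/2$. As $p$ is arbitrary, $Q$ is a body and $L\subset Q+\frac12(Q-Q)$. Set

$$K_{k+1}=B\cap\big(Q+\tfrac12(Q-Q)\big).$$

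The two bodies being intersected have a common interior point, so $K_{k+1}$ is continuous in $F$.

The body $K_{k+1}$ lies in a translate of $\frac32(Q-Q)$. The Rogers–Shephard inequality $\operatorname{vol}(Q-Q)\le\binom{2n}n\operatorname{vol}Q$, see [17], together with (3.5), gives

$$\operatorname{vol}K_{k+1}\le6^n\operatorname{vol}Q\le6^n\operatorname{vol}L(2t)\le12^n\operatorname{vol}L .$$

This is (3.6) for $k+1$.

We stop in round $k=\lceil\log_2(4/\varepsilon)\rceil$ and output the centroid of $Q\subset L(t_k)\subset L(\varepsilon/2)$. The result is a stable method of accuracy $\varepsilon/2$ and length at most $1+(k+1)1920^{4n}\le C^n\log(1/\varepsilon)$.

It remains to make the rules Lipschitzian. The method has the form (3.4), with $\varphi_j$ defined on the compact set of attainable sequences of values. This set is a topological quotient of $\mathcal L$, so $\varphi_j$ is continuous. Extend $\varphi_j$ to a continuous map $[-1,1]^{j-1}\to B$, and approximate the extension uniformly by Lipschitz maps into $B$.

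All $F\in\mathcal L$ are 1-Lipschitz, so induction on $j$ shows that the new iterates converge to the old ones uniformly on $\mathcal L$. A sufficiently close approximation therefore has accuracy $\varepsilon$. A second induction shows that its iterates are Lipschitzian for $\sup_B|F-G|$, and hence for $d_1$. □

The points used above come from a sparse grid in the sense of Smolyak [19], carried into the body by Knothe's triangular map [10].

**LEMMA 3.6** *For $0<\alpha\le1$ there are $M\le(20^n/\alpha)^4$ continuous maps $K\mapsto z_i(K)\in K$, defined on the bodies of $\mathbf R^n$, such that every body $A\subset K$ with $\operatorname{vol}A\ge\alpha\operatorname{vol}K$ contains one of the $z_i(K)$.*

**PROOF** For a body $K\subset\mathbf R^m$ and $u\in\,]0,1[$, let $\tau(u)$ be the number such that a fraction $u$ of the volume of $K$ has first coordinate at most $\tau(u)$. Let $K_\tau\subset\mathbf R^{m-1}$ denote the section of $K$ at first coordinate $\tau$. In dimension zero, a point is given volume one.

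The hyperplane at $\tau(u)$ meets the interior of $K$. Hence $K_{\tau(u)}$ is a body, and both $\tau(u)$ and $K_{\tau(u)}$ are continuous in $K$. Taking $n$ successive sections of $K\subset\mathbf R^n$, with parameters $u_1,\dots,u_n$, defines a point $z(K;u_1,\dots,u_n)\in K$ that is continuous in $K$.

A dyadic number $u\in\,]0,1[$ has *level* $k(u)=k$ if $2^ku$ is an odd integer. We claim that, for bodies $A\subset K$ in $\mathbf R^m$, $m\ge1$, some dyadic $u$ satisfies

$$\theta(u):=\frac{\operatorname{vol}A_{\tau(u)}}{\operatorname{vol}K_{\tau(u)}}>\beta\,2^{k(u)/2},\qquad\text{where }\beta=\frac{\operatorname{vol}A}{20\operatorname{vol}K}. \tag{3.7}$$

Let $f(\tau)=\operatorname{vol}K_\tau/\operatorname{vol}K$ and $g(\tau)=\operatorname{vol}A_\tau/\operatorname{vol}K$. Both are log-concave, by the Brunn–Minkowski inequality. Since $\tau'(u)=1/f(\tau(u))$, we have $\int_0^1\theta\,du=20\beta$. The positive function $h=f\circ\tau$ is concave, because its right derivative $(\log f)'_+\circ\tau$ is nonincreasing.

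Cover $]0,1[$ by the intervals $J=[2^{-i-1},2^{-i}]$, $i\ge1$, and their reflections about $1/2$. Concavity and positivity give $\max_Jh\le2\min_Jh$. On $J$, the function $\phi=(g\circ\tau)/\min_Jh$ thus satisfies $\theta\le\phi\le2\theta$, and its superlevel sets are intervals.

Suppose (3.7) fails for every dyadic $u$. If $\{u\in J;\ \phi(u)>s\}$ has length $\ell>0$, choose $k$ with $\ell/2\le2^{-k}<\ell$. This interval contains a dyadic number of level at most $k$. Hence $s<2\beta\sqrt{2/\ell}$, that is, $\ell<8\beta^2/s^2$. Consequently

$$\int_J\theta\,du\le\int_0^\infty\min\Big\{|J|,\frac{8\beta^2}{s^2}\Big\}\,ds=4\sqrt2\,\beta\,|J|^{1/2}.$$

Since $\sum_J|J|^{1/2}=2+\sqrt2$, summation gives $20\beta\le(8+8\sqrt2)\beta$, which is false. This proves the claim.

Now let $A\subset K\subset\mathbf R^n$ be as in the lemma, and apply the claim $n$ times. At each stage the section of $A$ has positive volume, so it is again a body. We obtain dyadic numbers $u_1,\dots,u_n$ with $z(K;u_1,\dots,u_n)\in A$. The last volume ratio is one, so

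$$1>\alpha\,20^{-n}\,2^{\sigma/2},\qquad\text{where }\sigma=\sum_ik(u_i).$$

It is therefore enough to use all dyadic vectors with $2^\sigma\le(20^n/\alpha)^2$. For a given $\sigma$ there are at most $2^{\sigma-1}$ sequences of levels, and at most $2^{\sigma-1}$ vectors for each sequence. Summing $4^{\sigma-1}$ over the admissible $\sigma$ gives at most $(20^n/\alpha)^4$ vectors. □

## 4. STABILITY OF THE OUTPUT ALONE

An algorithm might branch discontinuously and still return a continuous answer. We show that this cannot bring the cost below exponential if the answer is stable under errors that need not preserve convexity.

Let $C(B)$ carry the uniform norm, and identify $F\in\mathcal L$ with its restriction to $B$. Given a map $s:C(B)\to B$, call $\mathbf y\in B^N$ a *certificate* for $f$ if $s(g)=s(f)$ for every $g\in C(B)$ that agrees with $f$ near the coordinates of $\mathbf y$. If a deterministic algorithm computes $s$ with at most $N$ calls to a local oracle on every input, then its query points, repeated if necessary, form a certificate.

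**THEOREM 4.1** *Let $\varepsilon>0$, $\eta\ge0$ and $N\ge1$. Assume that $s:C(B)\to B$ satisfies:*

(i) *$s(F)$ is an $\varepsilon$-solution for every $F\in\mathcal L$;*

(ii) *$\limsup_{g\to f}\|s(g)-s(f)\|\le\eta$ for every $f\in C(B)$;*

(iii) *every $f\in C(B)$ has a certificate in $B^N$.*

*If $X$ is Euclidean and $\varepsilon+2\eta<1$, then*

$$N\ge\frac12\Big(\frac2{1+\varepsilon+2\eta}\Big)^{n/4}.$$

*For an arbitrary norm, if $\varepsilon+2\eta\le a_0$, with $a_0$ as in Lemma 3.2, then $N\ge\frac12(4/3)^{n/8}$.*

**PROOF** By Lemmas 2.5 and 3.2, it suffices to derive a contradiction from $\mathrm P(a,T)$, $a\ge\varepsilon+2\eta$ and $16N^4<T$.

The fixed point argument will now give only a probability distribution on limits of certificates. We keep its heavy points and dispose of the others by combining two compatible certificates, a device from decision tree complexity [6].

a) *Limits of certificates.* Let $\mathcal R\subset\mathcal L\times B^N$ be the closure of the set of pairs $(F,\mathbf y)$ in which $\mathbf y$ is a certificate for $F$. Its fibers $\mathcal R(F)$ are nonempty and compact. We show that, for $\mathbf y\in\mathcal R(F)$ and $h\in C(B)$,

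$$h(y_i)=F(y_i)\ \ \forall i\quad\Longrightarrow\quad\|s(h)-s(F)\|\le2\eta. \tag{4.1}$$

Take $(F_k,\mathbf y^k)\to(F,\mathbf y)$, with $\mathbf y^k$ a certificate for $F_k$. Put

$$\delta_k=\frac1k+\max_i|F_k(y_i^k)-h(y_i^k)|,\qquad h_k=\max\{h-\delta_k,\ \min\{F_k,h+\delta_k\}\}.$$

Then $\delta_k\to0$, so $h_k\to h$. Also $h_k=F_k$ near each $y_i^k$, so $s(h_k)=s(F_k)$. Applying (ii) at $h$ and at $F$ gives (4.1).

b) *The fixed point.* For $\pi\in\mathcal P(B^N)$, let $\bar\pi$ be the sum of its $N$ marginals, a measure of mass $N$ on $B$. Define

$$M(F)=\Big\{\frac23\,\delta_0+\frac1{3N}\,\bar\pi;\ \pi\text{ is carried by }\mathcal R(F)\Big\}.$$

These sets are nonempty and convex. The graph of $M$ is closed because $\mathcal R$ is closed and $\mathcal P(B^N)$ is compact. Lemma 2.4, with $E=B$ and the measure $\nu$ of $\mathrm P(a,T)$, gives $F\in\mathcal L$ and $\pi$ carried by $\mathcal R(F)$ such that

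$$\nu(\partial_BF(0))\ge\frac23,\qquad\nu(\partial_BF(x))\ge\frac{\bar\pi(\{x\})}{3N}\quad\forall x\in B .$$

c) *A second convex function.* Let $z=s(F)$ and

$$S=\{x\in B;\ \bar\pi(\{x\})\ge1/N\},\qquad P_0=\{p\in\partial_BF(0);\ \langle p,z\rangle\ge0\}.$$

The set $S$ has at most $N^2$ points. By the symmetry of $\nu$, we have $\nu(P_0)\ge\frac23-\frac12=\frac16$. Hence

$$\frac1{\nu(P_0)}+\sum_{x\in S}\frac1{\nu(\partial_BF(x))}\le6+3N^4<T .$$

Apply $\mathrm P(a,T)$ to $P_0$ and the sets $\partial_BF(x)$, $x\in S$. Form $G$ as in (2.4), using the slope $p_0\in P_0$ at the origin and one slope at each point of $S$. As in the proof of Theorem 2.2, $G\in\mathcal L$ and

$$G=F\text{ on }S,\qquad\min_BG<-a,\qquad G(z)\ge\langle p_0,z\rangle\ge0. \tag{4.2}$$

d) *Comparison of the outputs.* Let $\Gamma$ be the set of coordinates of a certificate for $G$. The set $\Gamma\setminus S$ has at most $N$ points, each of $\bar\pi$-mass less than $1/N$, so $\bar\pi(\Gamma\setminus S)<1$. Some $\mathbf y\in\mathcal R(F)$ therefore has no coordinate in $\Gamma\setminus S$.

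The coordinates of $\mathbf y$ that lie in $\Gamma$ belong to $S$, where $G=F$. At the other coordinates, correct $G$ by continuous bumps whose supports avoid $\Gamma$. This gives $h\in C(B)$ with $h=G$ near $\Gamma$ and $h(y_i)=F(y_i)$ for all $i$.

Then $s(h)=s(G)$, and (4.1) yields $\|s(G)-z\|\le2\eta$. Combining this with (4.2) and (i), we get

$$-2\eta\le G(s(G))\le\min_BG+\varepsilon<-a+\varepsilon\le-2\eta,$$

a contradiction. □

**REMARK 4.2** a) For fixed small $\varepsilon$, the exponential order in Theorem 4.1 is the right one. Apply the rules (3.4) to the values of $f-f(0)$, truncated to $[-1,1]$. This defines a Lipschitz map $s:C(B)\to B$ that satisfies (i)–(iii) with $\eta=0$ and $N\le C^n\log(1/\varepsilon)$.

b) The function $h$ in the last step need not be convex. Our results therefore do not cover algorithms with discontinuous queries whose output is continuous only on convex data, and we leave that case open. We also do not determine the best base of the exponential in (1.2).
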